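# Width and Height in Ceteris Paribus Logics of Game Forms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The article studies the fragments of the ceteris paribus logic PECP obtained by restricting which sets of atoms may be held fixed, the global modality being always available. For every family of admitted sets, a parameter called *height* gives the size of the models that formulae can require. A second parameter, *width*, gives the cost of rewriting formulae into the nested fragment. In both cases the upper bound is matched, up to a polynomial factor in formula length, by an unconditional lower bound. For every class of families closed under renaming and under deleting sets and atoms, satisfiability is NP-complete, PSPACE-complete or NEXPTIME-complete, and three explicit patterns decide which. Over the same classes, atemporal group STIT with a fixed number $2^m\geq 2$ of actions per agent is complete for an odd level of the polynomial hierarchy, for PSPACE or for NEXPTIME.

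## 1. INTRODUCTION

What a coalition sees to in a game form is what stays true when its members' actions are held fixed and everything else varies. Statements about collective agency are thus ceteris paribus statements in the sense of [vBGR09]. Grossi, Lorini and Schwarzentruber [GLS13, GLS15] isolated this pattern in the logic PECP, whose operator $[X]$ holds fixed a finite set $X$ of atoms. They embedded into it the atemporal logic of agency STIT [BPX01, HS08] with bounded choices.

They also proved that satisfiability in PECP is NEXPTIME-complete in general, PSPACE-complete when the sets $X$ are nested, and NP-complete when their size is bounded. The conclusion of [GLS13] raises two questions: which fragments are efficient, and how far results on fragments carry over between PECP and STIT.

This paper takes up both questions for the fragments defined by restricting the sets $X$, with $[\emptyset]$ always allowed. We attach to each family of sets a width $w$ and, for each $\ell\geq1$, a height $h_\ell$, and prove the following.

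- Satisfiable formulae of length below $2^\ell$ have models with at most $2^{h_\ell}$ states. For every family, a formula longer by only a polynomial factor needs that many.
- Formulae can be made nested at the cost of a factor $2^w$. For every family this is optimal up to a polynomial factor, even if new atoms are allowed.
- Every *hereditary* class of families, that is, one closed under renaming and deletions, gives an NP-complete, PSPACE-complete or NEXPTIME-complete fragment.
- For group STIT with a fixed number $2^m\geq2$ of actions per agent, the PSPACE and NEXPTIME cases are the same. The NP case splits into the levels $\Sigma^p_{2r+1}$.

The lower bounds for arbitrary families rest on one construction. A formula sends values from state to state through whatever operators are available, and random routing shows that the values sent need not collide too often.

*Structure of the paper.*
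Section 2 defines width and height and discusses earlier work. Section 3 proves the bounds for an arbitrary family. Section 4 derives the trichotomy. Section 5 treats bounded group STIT and dependency quantified Boolean formulae. Section 6 concludes. The longer proofs are in the appendix.

## 2. FRAGMENTS OF PECP

### 2.1 Syntax and semantics

The language of PECP is given by

$$\varphi ::= p \mid \neg\varphi \mid (\varphi\wedge\varphi)\mid \langle X\rangle\varphi$$

where $p$ is an atom and $X$ is a finite set of atoms, called a *signature*. The dual of $\langle X\rangle$ is $[X]$. The length $|\varphi|$ counts all symbols, including the atoms in signatures. A formula is *nested* if its signatures form a chain under inclusion.

A *model* is a non-empty set of states, each carrying a valuation of the atoms. We write $u\sim_X v$ if the states, or valuations, $u$ and $v$ agree on $X$. The classes of $\sim_X$ are the *$X$-cells*. The formula $\langle X\rangle\varphi$ is true at $u$ if $\varphi$ is true somewhere in the $X$-cell of $u$. States with the same valuation satisfy the same formulae and may be identified.

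For tuples of atoms, $\bar p=\bar q$ abbreviates componentwise equivalence. We also put

$$DET(X,\bar p)\stackrel{\text{def}}{=}\bigwedge_{p\in\bar p}(p\to[X]p).$$

This formula holds throughout a model exactly when $\bar p$ is constant on each $X$-cell.

DEFINITION 1. *(Representation) A formula $\psi$ represents $\varphi$ if every atom of $\varphi$ occurs in $\psi$, and the pointed models of $\varphi$ are exactly those obtained from pointed models of $\psi$ by forgetting the other atoms, up to identifying states with the same valuation.*

### 2.2 Width and height

A *family* is a finite set $F$ of signatures with $\emptyset\in F$. Its size is $\|F\|=\sum_{X\in F}(|X|+2)$. An *$F$-formula* is a formula all of whose signatures belong to $F$. Outside the signatures it may use any atoms. We write $F_\varphi$ for the least family $F$ such that $\varphi$ is an $F$-formula, and $(a,b]$ for the set of integers $\{a+1,\dots,b\}$.

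DEFINITION 2. *(Trunk, width, height) The trunk of $X\in F$ is*

$$K(X)=\bigcap\{Y\in F : |Y|\geq|X|\}.$$

*The width of $F$ and, for $\ell\geq1$, its $\ell$-height are*

$$wd(F)=\max_{X\in F}|X\setminus K(X)|,\qquad ht_\ell(F)=|H_\ell(F)|,$$

*where $H_\ell(F)=\bigcup_{X\in F}\big(\,|K(X)|,\ |X|+\ell\,\big]$.*

The following is immediate from the definition.

FACT 1. *(Properties of trunks)*

(i) *$K(X)\subseteq X$, and $|X|\leq|Y|$ implies $K(X)\subseteq K(Y)$. In particular, the trunks form a chain.*

(ii) *Passing to a subfamily increases neither width nor height.*

(iii) *$wd(F)+\ell\leq ht_\ell(F)\leq\|F\|+\ell$.*

EXAMPLE 1. *Three families will play a special role.*

- *The chain $L_k=\{\emptyset,\{p_1\},\dots,\{p_1,\dots,p_k\}\}$ has width $0$ and $\ell$-height $k+\ell$.*
- *The pair $D_k=\{\emptyset,A,B\}$, with $A$ and $B$ disjoint and of size $k$, has width $k$.*
- *The family of co-singletons $C_k=\{\emptyset\}\cup\{U\setminus\{p\}:p\in U\}$, with $|U|=k\geq2$, has width $k-1$.*

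*By contrast, $\{\emptyset,X\}$ has width $0$ and $\ell$-height at most $2\ell$, however large $X$ is.*

### 2.3 Relation to earlier work

The closest results are the three complexity bounds of [GLS13] recalled above, and Schwarzentruber's bounds for particular families of coalitions in STIT [Sch12]. Lorini and Schwarzentruber [LS11] restrict the way operators are combined, which is a different kind of fragment.

The upper bound in Theorem 2 applies the reduction axiom of [GLS13] to part of a signature. For dependency quantified Boolean formulae the same manoeuvre is known as dependency elimination [WKB+17]. The new part of that theorem is the lower bound for every family.

Our proofs borrow several general techniques. Routing through a random midpoint is due to Valiant and Brebner [VB81], and routing underlies Marx's lower bounds for constraint satisfaction [Mar10]. The encoding of quantified Boolean formulae by trees goes back to Ladner [Lad77]. Appendix D adapts a balanced-cut argument familiar from knowledge compilation [BCMS16]. Chains and co-singletons also occur among the unavoidable traces of set systems in [BB05].

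## 3. BOUNDS FOR AN ARBITRARY FAMILY

Throughout this section $F$ is a family and $V=\bigcup F$. All implicit constants are absolute. Fresh atoms are taken outside $V$.

### 3.1 Sending values between states

Fix $X\in F$ and put $K=K(X)$. Let $Y_1,\dots,Y_k$ be the members of $F$ of size at least $|X|$, so that their intersection is $K$. Continue the list backwards by $Y_{2k+1-j}=Y_j$.

DEFINITION 3. *(Routes) A route is a sequence $c_0,\dots,c_{2k}$ of valuations of $V$ such that $c_{j-1}\sim_{Y_j}c_j$ for all $j$. At step $j$ it uses the $Y_j$-cell of $c_j$. A collection of routes has load at most $L$ if no cell is used at the same step by more than $L$ of them.*

The proof of the next lemma is given in Appendix A.

LEMMA 1. *(Routing) Let $\ell\geq0$, and let $D$ be a set of atoms disjoint from $K$ with $|D|\leq|X\setminus K|+\ell$. Let $(a_r,b_r)_{r\in R}$ be pairs of valuations with $a_r\sim_K b_r$. Suppose that the $a_r$ have fixed, pairwise distinct restrictions to $K\cup D$, and that their values on $V\setminus(K\cup D)$ are mutually independent fair coins. Suppose the same of the $b_r$. Then for every integer $L\geq6\cdot2^\ell$, with probability at least $1-2^{\|F\|-L}$, there is a collection of routes, one from each $a_r$ to $b_r$, with load at most $L$.*

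No independence is assumed between the $a_r$ and the $b_r$.

We now define a formula that sends values along routes without specifying the routes. Let $\alpha,\beta$ be Boolean formulae and let $\bar d,\bar d'$ be tuples of atoms of equal length. Put $\alpha_0=\alpha$, $\alpha_{2k}=\beta$, $\bar d_0=\bar d$ and $\bar d_{2k}=\bar d'$. The remaining $\alpha_j$ are fresh atoms. The remaining $\bar d_j$, and the *registers* $\bar r_{j,t}$ for $1\leq t\leq L$, are fresh tuples. Define $COPY_{X,L}(\alpha,\bar d;\beta,\bar d')$ as the conjunction, over $1\leq j\leq2k$, of

$$[\emptyset]\bigwedge_{t}DET(Y_j,\bar r_{j,t})$$

and

$$[\emptyset]\Big(\alpha_{j-1}\to\bigvee_t\big(\bar d_{j-1}=\bar r_{j,t}\wedge\langle Y_j\rangle(\alpha_j\wedge\bar d_j=\bar r_{j,t})\big)\Big).$$

This is an $F$-formula. Its length is $L$ times a polynomial in the sizes of the other data. Different instances use different fresh atoms.

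Say that a $\beta$-state *answers* an $\alpha$-state if the value of $\bar d'$ at the former is the value of $\bar d$ at the latter.

LEMMA 2. *(Copying)*

(i) *In a model of $COPY_{X,L}(\alpha,\bar d;\beta,\bar d')$, every $\alpha$-state is answered by a $\beta$-state.*

(ii) *Take a model and finitely many instances of $COPY$. Suppose that, for each instance, every $\alpha$-state has a route to an answering $\beta$-state, and these routes have load at most $L$. For each inner point $c_j$ of each route, add a relay state whose valuation on $V$ is $c_j$. If the formula $\alpha$ of every instance is false at all relay states, then the fresh atoms can be interpreted so that all the instances are true.*

PROOF. (i) Registers are constant on cells. So if $\bar d_{j-1}$ takes some value at an $\alpha_{j-1}$-state, then $\bar d_j$ takes that value at an $\alpha_j$-state. The claim follows by induction on $j$.

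(ii) For each instance and $0<j<2k$, make $\alpha_j$ true exactly at the $j$-th relay states of its routes, and let $\bar d_j$ hold there the value being sent. In each $Y_j$-cell, let the registers $\bar r_{j,1},\dots,\bar r_{j,L}$ list the values of the routes that use the cell at step $j$. Fill unused registers with zeros. □

### 3.2 Height and the size of models

Height measures how many universal quantifiers a family can simulate. The proof is given in Appendix B.

LEMMA 3. *(Embedding of QBF) Let $\ell\geq1$ and $h=ht_\ell(F)$. Let $\Phi$ be a closed prenex quantified Boolean formula with at most $h$ universal variables. In time $2^\ell(\|F\|+\ell+|\Phi|)^{O(1)}$ one can compute an $F$-formula that is satisfiable if and only if $\Phi$ is true, and that has no model with fewer than $2^h$ states.*

THEOREM 1. *(Size of models) Let $F$ be any family and let $\ell\geq1$.*

(i) *Every satisfiable $F$-formula with fewer than $2^\ell$ subformulae of the form $\langle X\rangle\psi$ has a model with at most $2^{ht_\ell(F)}$ states.*

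(ii) *Some satisfiable $F$-formula of length at most $2^\ell(\|F\|+\ell)^{O(1)}$ has no model with fewer than $2^{ht_\ell(F)}$ states.*

Item (ii) is Lemma 3 applied to $\Phi=\top$. Item (i) is proved in Appendix C.

### 3.3 Width and the cost of nesting

Width measures how large a table a family can store and check. A *constraint system* on $w$-bit addresses consists of:

- permutations $\sigma_1,\dots,\sigma_n$ of $\{0,1\}^w$ that generate a transitive group, each given by a Boolean formula $\hat\sigma_i(\bar x,\bar y)$ defining its graph;
- a Boolean formula $\theta(\bar x,\bar p,\bar q_1,\dots,\bar q_n)$, where $\bar p$ and the $\bar q_i$ have a common length $c$.

A *solution* is a map $f:\{0,1\}^w\to\{0,1\}^c$ such that $\theta(x,f(x),f(\sigma_1x),\dots,f(\sigma_nx))$ holds for every $x$.

LEMMA 4. *(Embedding of tables) From a family $F$ of width $w\geq1$ and a constraint system on $w$-bit addresses, one can compute in polynomial time an $F$-formula whose models, restricted to certain atoms $\bar x,\bar p$, are exactly the graphs of the solutions.*

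PROOF. Choose $X\in F$ with $|X\setminus K(X)|=w$, and let $\bar x$ list $X\setminus K(X)$. Take a fresh atom $\alpha$ and fresh tuples $\bar p,\bar q_i,\bar y_i$. Put $L=6+\|F\|+n$. The formula is the conjunction of $\alpha$ with

$$[\emptyset]\Big(\bigwedge_{v\in K(X)}\neg v\ \wedge\ DET(X,\bar p)\ \wedge\ \big(\alpha\to\theta\wedge\bigwedge_i\hat\sigma_i(\bar x,\bar y_i)\big)\Big)$$

and with $COPY_{X,L}(\alpha,\bar y_i\bar q_i;\ \alpha,\bar x\bar p)$ for $1\leq i\leq n$.

$\boxed{\Rightarrow}$ In a model, $\bar p$ is a partial function $f$ of $\bar x$. By Lemma 2(i), the set of addresses of $\alpha$-states is closed under every $\sigma_i$. It is non-empty, so it contains all addresses. By the same lemma, $\bar q_i$ has value $f(\sigma_ix)$ at an $\alpha$-state with address $x$. Hence $f$ is a solution.

$\boxed{\Leftarrow}$ Given a solution $f$, take one $\alpha$-state for each address $x$. At this state make $K(X)$ false, give $\bar x,\bar p,\bar y_i,\bar q_i$ the values $x,f(x),\sigma_ix,f(\sigma_ix)$, and toss independent coins for $V\setminus X$.

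For each $i$, apply Lemma 1 with $D=X\setminus K(X)$ and $\ell=0$ to the pairs of states with addresses $(x,\sigma_ix)$. The probability that some application fails is at most $n2^{-n}<1$. Fix coins for which none fails and add the relay states, making $\alpha$ false and $\bar p=f(\bar x)$ there. Routes preserve the values on $K(X)$, so Lemma 2(ii) gives the required model. □

THEOREM 2. *(Cost of nesting) Let $F$ be any family.*

(i) *Every $F$-formula $\varphi$ is represented by a nested formula computable in time $2^{wd(F)}|\varphi|^{O(1)}$.*

(ii) *There is an $F$-formula of length at most $\|F\|^{O(1)}$ such that every nested formula representing it has length $\Omega(2^{wd(F)})$.*

PROOF. (i) By Fact 1 we may assume $F=F_\varphi$. Take a fresh atom $p_\psi$ for each subformula $\psi$. Assert $p_\varphi$, and assert under $[\emptyset]$ a definition of each $p_\psi$. The atomic and Boolean definitions are the obvious ones. The modal definition is

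$$p_{\langle X\rangle\psi}\leftrightarrow\bigvee_\pi\big(\pi\wedge\langle K(X)\rangle(\pi\wedge p_\psi)\big),$$

where $\pi$ ranges over the complete conjunctions of literals on $X\setminus K(X)$. The definitions hold exactly when each $p_\psi$ agrees everywhere with $\psi$. The signatures used are trunks, which form a chain.

Item (ii) is proved in Appendix D. □

The *fragment* of a class $\mathcal C$ of families consists of the formulae $\varphi$ with $F_\varphi\in\mathcal C$. Theorems 1 and 2 give two characterizations that depend on no complexity assumption.

COROLLARY 1. *Let $\mathcal C$ be closed under subfamilies.*

(i) *The satisfiable formulae of its fragment have models of polynomial size if and only if $ht_\ell(F)=O(\ell)$, uniformly over $F\in\mathcal C$ and $\ell\geq\log_2\|F\|$.*

(ii) *The formulae of its fragment have nested representations of polynomial length if and only if $wd(F)=O(\log\|F\|)$ over $F\in\mathcal C$.*

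Here the constants may depend on $\mathcal C$.

PROOF. From right to left, apply the upper bounds to $F_\varphi$, whose size is $O(|\varphi|)$, taking $\ell=O(\log|\varphi|)$. From left to right, the lower-bound formulae belong to the fragment and have length $2^{O(\ell)}$ and $\|F\|^{O(1)}$ respectively. □

### 3.4 Time and space

THEOREM 3. *(Time and space)*

(i) *There is a nondeterministic satisfiability algorithm for PECP that, on $F$-formulae $\varphi$ with $|\varphi|<2^\ell$, runs simultaneously in time $2^{O(ht_\ell(F))}$ and space $2^{wd(F)}|\varphi|^{O(1)}$.*

(ii) *Fix a nondeterministic one-tape Turing machine. From an input word and a family $F$ of width $w\geq2$, one can compute in polynomial time an $F$-formula that is satisfiable if and only if the machine accepts the word in fewer than $2^{\lfloor w/2\rfloor}$ steps.*

PROOF. (i) We may assume that $F=F_\varphi$ and that $\ell$ is least possible. Compute the nested formula $\psi$ of Theorem 2(i). Models of $\varphi$ expand to models of $\psi$ without new states. So, by Theorem 1, it suffices to look for a model of $\psi$ with at most $2^{ht_\ell(F)}$ states.

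Order the atoms so that the signatures of $\psi$ are initial segments. Guess the states one at a time, in increasing lexicographic order, together with truth values for all subformulae that respect the valuation and the Boolean connectives. Every cell is then a consecutive run of states. Check that the value of $\langle Y\rangle\chi$ is constant along each $Y$-cell, and is true exactly when $\chi$ is seen in that cell. Accept if the checks succeed and $\psi$ is seen.

Only two consecutive states, one flag per subformula and a counter are stored. The time bound follows from Fact 1(iii).

(ii) Apply Lemma 4 to the computation tableau. An address consists of a row number of $\lfloor w/2\rfloor$ bits and a column number of $\lceil w/2\rceil$ bits. The permutations are the cyclic shifts leading to the neighbouring positions. The formula $\theta$ checks the first row, the borders, the usual local windows and acceptance. □

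## 4. A TRICHOTOMY FOR HEREDITARY FRAGMENTS

DEFINITION 4. *(Hereditary classes) A family $F$ contains a family $G$ if $G$ can be obtained from $F$ by renaming atoms injectively, deleting non-empty signatures, and deleting atoms from all signatures at once. A non-empty class of families is hereditary if it is closed under these operations.*

The nested families form a hereditary class, and so do the families whose signatures have size at most a given constant. Since membership in a hereditary class need not be decidable, upper bounds are understood for inputs promised to lie in the fragment.

Let $lv(F)$ be the number of distinct cardinalities of members of $F$.

LEMMA 5. *(Unavoidable patterns) Let $k\geq2$.*

(i) *If $wd(F)\geq2k^2$, then $F$ contains $D_k$ or $C_k$.*

(ii) *If $wd(F)\leq w$ and $lv(F)>k((k+1)w+1)$, then $F$ contains $L_k$.*

PROOF. $\boxed{(i)}$ Let $X$ attain the width. For each $p\in X\setminus K(X)$ choose $Y_p\in F$ with $|Y_p|\geq|X|$ and $p\notin Y_p$. If $|X\setminus Y_p|\geq k$ for some $p$, then also $|Y_p\setminus X|\geq k$, and $F$ contains $D_k$.

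Otherwise draw an arc from $p$ to every other atom of $X\setminus Y_p$. This digraph on $X\setminus K(X)$ has out-degrees below $k$. Every subgraph therefore has a vertex of total degree below $2k$, so the graph is $2k$-colourable. It thus has an independent set $U$ of size $k$. For $p\in U$ we have $Y_p\cap U=U\setminus\{p\}$, so $F$ contains $C_k$.

$\boxed{(ii)}$ Choose $X_0,\dots,X_k\in F$ with $|X_j|\geq|X_{j-1}|+(k+1)w+1$. Then $|K(X_j)|>|X_{j-1}|+kw$. Each of $X_0,\dots,X_{j-1}$ has at most $w$ atoms outside $K(X_{j-1})$, so their union has at most $|X_{j-1}|+kw$ atoms. Pick $p_j\in K(X_j)$ outside this union. Then $X_j\cap\{p_1,\dots,p_k\}=\{p_1,\dots,p_j\}$ for every $j$. □

THEOREM 4. *(Trichotomy) Let $\mathcal C$ be hereditary. Satisfiability for its fragment is:*

1. *NP-complete, if $wd$ and $lv$ are both bounded on $\mathcal C$;*
2. *PSPACE-complete, if $wd$ is bounded and $lv$ is not;*
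3. *NEXPTIME-complete, if $wd$ is unbounded.*

*Case 3 holds exactly when $\mathcal C$ includes all the $D_k$ or all the $C_k$. When it fails, case 2 holds exactly when $\mathcal C$ includes all the $L_k$.*

PROOF. Each of $D_k$, $C_k$ and $L_k$ contains its predecessors. The last two claims therefore follow from Lemma 5 and Example 1.

In case 1 we have $ht_\ell(F)\leq lv(F)\,(wd(F)+\ell)=O(\ell)$, so Theorem 3(i) gives membership in NP. Propositional logic gives hardness.

In case 2, Theorem 3(i) and Savitch's theorem give membership in PSPACE. Lemma 3, with $F=L_k$ and $\ell=1$, gives hardness.

In case 3, Theorem 3(i) gives membership in NEXPTIME. Theorem 3(ii), applied to $D_k$ or to $C_k$, gives hardness. □

EXAMPLE 2. *Closure under deleting atoms cannot be dropped. Consider the subfamilies of $\{\emptyset,P\cup A,P\cup B\}$, where $P,A,B$ are disjoint, $|P|=2^k$ and $|A|=|B|=k^2$ for some $k$. Width is unbounded. By Theorem 3 the fragment is in $\mathrm{NTIME}(2^{O(\log^2n)})$ and is hard for $\mathrm{NTIME}(2^{(\log_2 n)^2/4})$. By the nondeterministic time hierarchy theorem, it is neither in NP nor NEXPTIME-hard.*

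## 5. BOUNDED GROUP STIT AND DEPENDENCY QUANTIFIERS

### 5.1 Bounded group STIT

Fix $m\geq1$. The language of atemporal group STIT has an operator $[J]$, with dual $\langle J\rangle$, for each finite set $J$ of agents. In an *$m$-model*, each state carries a valuation and assigns to each agent an action in $\{0,1\}^m$. Every profile of actions must occur at some state. The formula $\langle J\rangle\varphi$ is true at $u$ if $\varphi$ is true at some state where the members of $J$ act as they do at $u$.

By [GLS13, Theorem 2], a formula has an $m$-model if and only if it has a STIT model with at most $2^m$ actions per agent. We take the agents to be those named in the input formula, so their number is not fixed. The definitions concerning families apply to coalitions without change.

Independence of agents forces all profiles to exist, and this can act as a universal quantifier. The next definition counts such quantifiers.

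DEFINITION 5. *(Rank) Let $\emptyset=K_0\subset\dots\subset K_d$ be the distinct trunks of $F$. The blocks of $F$ are $B_j=K_j\setminus K_{j-1}$ for $1\leq j\leq d$, and $B_{d+1}=\bigcup F\setminus K_d$. An agent is exposed if it belongs to $J\setminus K(J)$ for some $J\in F$. For a class $\mathcal C$ with bounded $lv$, the rank of $\mathcal C$ is the greatest $r$ such that, for every $c$, some $F\in\mathcal C$ has $r$ blocks with at least $c$ exposed agents each.*

The proof of the following theorem is given in Appendix E.

THEOREM 5. *(Bounded group STIT) Fix $m\geq1$ and a hereditary class $\mathcal C$. Satisfiability in $m$-models, for STIT formulae whose family of coalitions belongs to $\mathcal C$, is:*

1. *$\Sigma^p_{2r+1}$-complete, where $r$ is the rank of $\mathcal C$, if $wd$ and $lv$ are both bounded on $\mathcal C$;*
2. *PSPACE-complete, if $wd$ is bounded and $lv$ is not;*
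3. *NEXPTIME-complete, if $wd$ is unbounded.*

EXAMPLE 3. *A family consisting of $\emptyset$ and at least two singletons has one block, all of whose agents are exposed. So individual STIT with $[\emptyset]$, two actions per agent and arbitrarily many agents is $\Sigma^p_3$-complete. The fragment of PECP with the same families is NP-complete.*

### 5.2 Dependency quantified Boolean formulae

A *DQBF* has the form $\forall U\,\exists y_1(X_1)\dots\exists y_n(X_n)\,\theta$, with each $X_i\subseteq U$. It is true if each $y_i$ can be chosen as a function of $X_i$ so that $\theta$ always holds. We allow any Boolean formula $\theta$.

COROLLARY 2. *Let $\mathcal C$ be hereditary. Truth of DQBFs with $\{\emptyset,X_1,\dots,X_n\}\in\mathcal C$ is in PSPACE if $\mathcal C$ has bounded width, and is NEXPTIME-complete otherwise.*

PROOF. If width is bounded, replace each $y(X)$ by $2^{|X\setminus K(X)|}$ variables depending on $K(X)$, and select among them in $\theta$. The result is an ordinary quantified Boolean formula.

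DQBF is NEXPTIME-complete already with two disjoint dependency sets $A$ and $B$ [PRA01], which covers the $D_k$. For the $C_k$, put $U=A\cup B$. Replace $y(A)$ by variables $y_p(U\setminus\{p\})$, for $p\in B$, that are required to be equal, and treat $y(B)$ symmetrically. Lemma 5(i) completes the proof. □

## 6. CONCLUSIONS

For every family of signatures, height determines the size of models and width determines the cost of nesting, up to polynomial factors in formula length. With the global modality available, the three complexities found in [GLS13] are the only ones that hereditary fragments of PECP can have. The same two thresholds govern group STIT with a fixed number of actions, where independence of agents splits the lowest case into the odd levels of the polynomial hierarchy.

Several questions remain. For classes that are not hereditary, Lemma 3 and Theorem 3 give bounds but no general completeness theorem. Corollary 2 does not cover matrices in conjunctive normal form, where disjoint dependency sets behave differently [SJWG19]. Finally, one may ask which parameters replace width and height once the preference operators of [vBGR09], or temporal operators, are added.

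# APPENDIX

## A. PROOF OF LEMMA 1

With probability at least $1-2^{\|F\|-L}$, the pairs $(a_r,b_r)$ can be routed with load at most $L$.

PROOF. For each $r$, choose a valuation $m_r$ of $V$ that agrees with $a_r$ on $K$ and is given by new independent coins elsewhere. Put $Z_0=V$ and $Z_j=Y_1\cap\dots\cap Y_j$, so that $Z_k=K$. For $0\leq j\leq k$, define the route for $r$ as follows:

- $c_j$ agrees with $a_r$ on $Z_j$ and with $m_r$ elsewhere;
- $c_{2k-j}$ agrees with $b_r$ on $Z_j$ and with $m_r$ elsewhere.

Both clauses give $c_k=m_r$. Since $Z_{j-1}\setminus Z_j$ is disjoint from $Y_j$, this is a route from $a_r$ to $b_r$.

Fix a step $j\leq k$ and a $Y_j$-cell. The route for $r$ can use this cell only if $a_r$ agrees with it on $K\cup(D\cap Z_j)$. The $a_r$ are distinct on $K\cup D$, so at most $2^{|D|-|D\cap Z_j|}$ indices qualify. Each of them uses the cell with probability $2^{-(|Y_j|-|K|-|D\cap Z_j|)}$, independently of the others. The expected number $\mu$ of routes using the cell therefore satisfies

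$$\mu\leq2^{|D|-|Y_j|+|K|}\leq2^{|D|-|X\setminus K|}\leq2^\ell.$$

By a union bound over sets of $L$ indices, the probability that $L$ or more routes use the cell is at most $\mu^L/L!\leq(e\mu/L)^L\leq2^{-L}$.

The steps of the second half are symmetric, with $b_r$ in place of $a_r$. There are at most $\sum_{Y\in F}2^{|Y|+1}\leq2^{\|F\|}$ pairs of a step and a cell, and a second union bound concludes. □

## B. PROOF OF LEMMA 3

Quantified Boolean formulae with at most $h=ht_\ell(F)$ universal variables embed into $F$-formulae.

PROOF. After adding dummy variables, write

$$\Phi=\exists\bar y_0\,\forall z_1\,\exists\bar y_1\dots\forall z_h\,\exists\bar y_h\,\theta,$$

with all variables outside $V$. Let $\bar u_s$ be the tuple $\bar y_0z_1\bar y_1\dots z_s\bar y_s$. Write $z^1$ for $z$ and $z^0$ for $\neg z$.

Let $i_1<\dots<i_h$ list $H_\ell(F)$. For each $s$ choose $X_s\in F$ with $|K(X_s)|<i_s\leq|X_s|+\ell$. Put $L=6\cdot2^\ell+\|F\|+2h$. With fresh atoms $\gamma_0,\dots,\gamma_h$, the formula is

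$$\gamma_0\wedge[\emptyset](\gamma_h\to\theta)\wedge\bigwedge_{s=1}^h\ \bigwedge_{b\in\{0,1\}}COPY_{X_s,L}(\gamma_{s-1},\bar u_{s-1};\ \gamma_s\wedge z_s^b,\bar u_{s-1}).$$

It can be computed within the stated time.

$\boxed{\Rightarrow}$ Consider a model. By Lemma 2(i), for every $\gamma_{s-1}$-state and either value of $z_s$, there is a $\gamma_s$-state with that value and with the same value of $\bar u_{s-1}$. By downward induction on $s$, the value of $\bar u_s$ at any $\gamma_s$-state makes the remainder of $\Phi$ true. So $\Phi$ is true. Moreover all $2^h$ values of $z_1\dots z_h$ occur in the model.

$\boxed{\Leftarrow}$ Fix a winning strategy for the existential player. Take one state for each binary string $e$ of length $s\leq h$. At this state make $\gamma_s$ true and the other $\gamma_t$ false. Give $z_1\dots z_s$ the value $e$, and give $\bar y_0,\dots,\bar y_s$ the values dictated by the strategy.

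List $V$ as $v_1,v_2,\dots$ so that the trunks are initial segments. If necessary, continue the list with unused atoms up to $v_{i_h}$. These atoms are interpreted at random. At the empty string all their values are coins. A string $e$ of length $s\geq1$ inherits from its parent the values of $v_i$ for $i<i_s$, gives $v_{i_s}$ the last bit of $e$, and tosses new coins for the later atoms. Thus $v_{i_1},\dots,v_{i_s}$ spell out $e$.

Consider the instance of $COPY$ for $(s,b)$. Pair each string $e$ of length $s-1$ with its child $eb$, which answers it. Put $K=K(X_s)$ and $D=\{v_i:|K|<i\leq i_s\}$. Then $|D|\leq|X_s\setminus K|+\ell$, and parent and child agree on $K$.

Condition on the values of $v_1,\dots,v_{i_s}$ at all strings of lengths $s-1$ and $s$. The parents are pairwise distinct on $K\cup D$, and so are the children. Their values on the later atoms are still independent coins. So Lemma 1 applies, and routing fails with probability at most $2^{-2h}$.

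There are $2h$ instances, so for some outcome of the coins none fails. Add the relay states with all $\gamma_s$ false, and apply Lemma 2(ii). □

## C. PROOF OF THEOREM 1(i)

A satisfiable $F$-formula $\varphi$ with fewer than $2^\ell$ modal subformulae has a model with at most $2^{ht_\ell(F)}$ states.

PROOF. Let $\varphi$ be true at a state $u_0$. For each subformula $\langle X\rangle\psi$ and each $X$-cell in which it is true, fix a *witness*, that is, a state of the cell satisfying $\psi$. Let $W'$ be the least set that contains $u_0$ and the witnesses of all cells that it meets. By induction on subformulae, restriction to $W'$ preserves their truth values. It remains to count $W'$.

Split $H_\ell(F)$ into maximal runs of consecutive integers $(a_1,b_1],\dots,(a_d,b_d]$, in increasing order. Say that $X\in F$ has *index* $j$ if its interval $(|K(X)|,|X|+\ell]$ lies in the $j$-th run. There is a trunk $P_j$ of size $a_j$, and $P_1=\emptyset$. Since the trunks form a chain:

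- a signature of index at least $j$ includes $P_j$;
- a signature of index $j$ has at most $b_j-a_j-\ell$ atoms outside $P_j$.

For $j\leq d$ let $n_j$ be the number of $P_j$-cells that meet $W'$, and let $n_{d+1}=|W'|$. Put $M_j=2^{\sum_{i<j}(b_i-a_i)}$. We show by induction that $n_j\leq M_j$. Clearly $n_1=1=M_1$.

Assume the bound up to $j$. A modal subformula whose signature has index $i\leq j$ contributes to $W'$ at most

$$n_i\,2^{b_i-a_i-\ell}\leq M_{i+1}2^{-\ell}\leq M_{j+1}2^{-\ell}$$

witnesses. Every state of $W'$ is reached from $u_0$, or from one of these witnesses, by a sequence of steps whose signatures have index above $j$. For $j<d$ such steps preserve the $P_{j+1}$-cell. For $j=d$ there are no such steps. In either case

$$n_{j+1}\leq1+(2^\ell-1)M_{j+1}2^{-\ell}\leq M_{j+1},$$

because $M_{j+1}\geq2^\ell$. Finally, $M_{d+1}=2^{ht_\ell(F)}$. □

## D. PROOF OF THEOREM 2(ii)

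Some $F$-formula of polynomial length has only nested representations of length $\Omega(2^w)$, where $w=wd(F)$.

PROOF. We may assume $w\geq1$. Put $M=2^w$. Consider the labellings of the $wM/2$ edges of the cube $\{0,1\}^w$ by strings of $3w$ bits. Identify a labelling with the map $f$ that sends each vertex to the tuple of labels of its $w$ edges.

These maps are the solutions of a constraint system. The permutation $\sigma_i$ flips the $i$-th bit, and $\theta$ says that $f(x)$ and $f(\sigma_ix)$ have the same $i$-th component, for every $i$. Let $\varphi$ be the $F$-formula given by Lemma 4.

Let $\psi$ be a nested formula of length $n$ that represents $\varphi$. Order its atoms so that its signatures are initial segments, and view models as sets of binary strings. The restrictions to $\bar x,\bar p$ of the models of $\langle\emptyset\rangle\psi$ are exactly the graphs of labellings.

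$\boxed{\text{Exchanging parts of models}}$ For a model $S$ and a string $t$, let $S_t$ be the set of states that extend $t$. Suppose $S_t\neq\emptyset$. The *interface* of $(S,t)$ consists of $t$ and of two bits for each subformula $\langle Y\rangle\chi$ of $\langle\emptyset\rangle\psi$ with $|Y|\leq|t|$. The first bit is the truth value of $\langle Y\rangle\chi$ on $S_t$. The second says whether $\chi$ is true at some state of $S_t$. Both are evaluated in $S$. There are at most $2^{3n+3}$ interfaces.

Suppose that $(S,t)$ and $(S',t)$ have the same interface, and let $T=(S\setminus S_t)\cup S'_t$. We claim that every state of $T$ satisfies the same subformulae as in the model it came from.

The proof is by induction, and only the case $\langle Y\rangle\chi$ needs comment. If $|Y|>|t|$, each $Y$-cell of $T$ is a $Y$-cell of $S$ or of $S'$. If $|Y|\leq|t|$, only the cell that includes $S'_t$ has changed. By the second bit, $\langle Y\rangle\chi$ has the same value there as in $S$. By the first bit, this is also its value in $S'$.

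$\boxed{\text{Choosing a balanced cut}}$ For each labelling $f$, fix a model $S$ of $\langle\emptyset\rangle\psi$ that restricts to its graph. Mark one state of $S$ for each vertex of the cube. Starting from the empty string, repeatedly append the bit that retains more marked states, until at most $2M/3$ remain. More than $M/3$ then remain. For the resulting string $t$, each of $S_t$ and $S\setminus S_t$ displays at least $M/3$ vertices. Assign to $f$ the interface of $(S,t)$.

$\boxed{\text{Counting}}$ Suppose that $f$ and $f'$ are assigned the same interface. The exchanged model $T$ satisfies $\langle\emptyset\rangle\psi$, so it restricts to the graph of a labelling $g$. This labelling agrees with $f'$ on a set $A$ of vertices and with $f$ on a set $B$, where $A\cup B=\{0,1\}^w$ and $|A|,|B|\geq M/3$.

Hence the cube can be partitioned into a subset of $A$ and a subset of $B$, both of size at least $M/3$. By the edge-isoperimetric inequality [Har64], a set of at most $M/2$ vertices has at least as many outgoing edges as elements. So at least $M/3$ edges join the two parts. On each of them $g$ agrees with both $f$ and $f'$.

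For fixed $f$, the proportion of labellings that agree with it on at least $M/3$ edges is at most

$$2^{wM/2}\cdot2^{-3w\cdot M/3}=2^{-wM/2},$$

by a union bound over sets of edges. At least $2^{wM/2}$ interfaces are therefore needed, and $3n+3\geq w2^{w-1}$. □

## E. PROOF OF THEOREM 5

For a hereditary class $\mathcal C$, satisfiability in $m$-models is complete for $\Sigma^p_{2r+1}$, PSPACE or NEXPTIME, in cases 1, 2 and 3 respectively.

PROOF. $\boxed{\text{Upper bounds, cases 2 and 3}}$ As in [GLS13], encode the action of each agent by $m$ fresh atoms, and replace each coalition by the set of its members' atoms. This multiplies the width by $m$. For any listing $v_1,\dots,v_n$ of the action atoms, the formula

$$\bigwedge_i[\emptyset]\big(\langle\{v_1,\dots,v_{i-1}\}\rangle v_i\wedge\langle\{v_1,\dots,v_{i-1}\}\rangle\neg v_i\big)$$

says that every profile occurs. Conjoining it gives a polynomial reduction to PECP, and hence membership in NEXPTIME.

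If width is bounded, first apply Theorem 2(i) to the translated formula. Then choose a listing in which the trunks are initial segments. The conjunction is nested, so the problem is in PSPACE.

$\boxed{\text{Upper bound, case 1}}$ Let $\varphi$ be the input, and use the trunks and blocks of $F_\varphi$. A *table* for a subformula $\langle J\rangle\psi$ of $\langle\emptyset\rangle\varphi$ has one entry for each joint action of $J$. The entry is either blank or a *witness* $(a,v)$, where $a$ is a profile extending that joint action and $v$ is a valuation.

Given tables, evaluate subformulae at a pair $(a,v)$ by counting $\langle J\rangle\psi$ as true when the entry read at $a$ is not blank. Call $(a,v)$ *coherent* if $\psi\to\langle J\rangle\psi$ evaluates to true there for every modal subformula. Consider the following condition on a profile $a$:

$(*)$ The entry for $\langle\emptyset\rangle\varphi$ is not blank, and some $(a,v)$ is coherent. Moreover, whenever the entry read at $a$ for some $\langle J\rangle\psi$ is a witness with profile $a$, that witness is coherent and makes $\psi$ true.

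Then $\varphi$ is satisfiable if and only if some tables satisfy $(*)$ for all $a$. Indeed, a model supplies such tables. Conversely, the coherent pairs form a model in which truth and evaluation coincide, by induction on subformulae.

Once the joint actions $a_1,\dots,a_j$ of $B_1,\dots,B_j$ are fixed, a table for a coalition with trunk $K_j$ has at most $2^{m\cdot wd(F_\varphi)}$ relevant entries. Let $T_j$ collect these entries. Satisfiability is then equivalent to

$$\exists T_0\,\forall a_1\,\exists T_1\dots\exists T_d\,\forall a_{d+1}\ (*).$$

Here $d$ is bounded, all quantified objects have polynomial size, and $(*)$ is an NP condition.

By the definition of rank, there is a constant $c$ such that at most $r$ blocks have $c$ or more exposed agents. Let $B_j$ be any other block, and fix the choices preceding $\forall a_j$. Call $a_j$ *special* if it is part of the profile of a witness in $T_0,\dots,T_{j-1}$.

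Two non-special values of $a_j$ that agree on the exposed agents give the rest of the sentence the same truth value. They lead to the same entries of the earlier tables, and no witness in those entries has the current profile. In the later tables, one value can be substituted for the other throughout.

So $\forall a_j$ may be restricted to the special values, together with one non-special value, if there is one, for each joint action of the exposed agents. This list is computable in polynomial time. Each class $\Sigma^p_i$ with $i\geq1$ is closed under conjunction over such lists. At most $r$ unrestricted universal quantifiers remain, and the problem is in $\Sigma^p_{2r+1}$.

$\boxed{\text{Lower bound, case 3}}$ Individual STIT with two agents is NEXPTIME-hard [BHT08]. By [GLS13, Theorems 2 and 3], a satisfiable formula of that logic of length $k$ has a model with exactly $2^{mk}$ actions per agent. Replacing the two agents by disjoint coalitions $A$ and $B$ of size $k$ therefore gives a reduction that uses only $D_k$.

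Now put $U=A\cup B$ and $B=\{u_1,\dots,u_k\}$. Since every profile occurs, $\langle A\rangle\psi$ is equivalent to $\langle U\setminus\{u_1\}\rangle\dots\langle U\setminus\{u_k\}\rangle\psi$, and symmetrically for $B$. This gives a reduction that uses only $C_{2k}$. By Theorem 4, one of the two reductions stays within $\mathcal C$.

$\boxed{\text{Lower bounds, cases 1 and 2}}$ Let $U_1,\dots,U_r$ be disjoint sets of agents, let $P_s=U_1\cup\dots\cup U_s$, and let $g$ be a function with $0\leq g(s)<s$. The associated *ladder* is the family consisting of $P_0,\dots,P_{r-1}$ and of the sets $P_{g(s)}\cup\{u\}$ for $1\leq s\leq r$ and $u\in U_s$.

Consider $\Phi=\exists\bar y_0\forall\bar z_1\exists\bar y_1\dots\forall\bar z_r\exists\bar y_r\,\theta$, where $\bar z_s=(z_u)_{u\in U_s}$. Assert under $[\emptyset]$ the formula $\theta$, the formulae $DET(P_s,\bar y_s)$ for $s<r$, and, for each $s$ and $u\in U_s$,

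$$DET(P_{g(s)}\cup\{u\},z_u)\wedge\langle P_{g(s)}\rangle z_u\wedge\langle P_{g(s)}\rangle\neg z_u.$$

If $\Phi$ is true, we obtain a model by letting $z_u$ be the first bit of the action of $u$ and choosing the $\bar y_s$ by a winning strategy.

Conversely, a model yields a winning strategy. A joint action of $P_{s-1}$ fixes all variables up to $\bar y_{s-1}$. Given a value for $\bar z_s$, each $u\in U_s$ has an action which, together with the actions of $P_{g(s)}$, gives $z_u$ the required value. Since all profiles occur, these actions can be taken together. After $r$ rounds, any state with the resulting profile supplies $\bar y_r$ and satisfies $\theta$.

The chain $L_r$ is the ladder with singletons $U_s$ and $g(s)=s-1$. This proves PSPACE-hardness in case 2.

In case 1, let $r$ be the rank. For $r=0$, NP-hardness comes from propositional logic. For $r\geq1$, it suffices to find one function $g$ whose ladders belong to $\mathcal C$ for all sizes of the $U_s$.

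Let $w$ bound the width and fix $n$. Take $F\in\mathcal C$ with blocks $B_{j_1},\dots,B_{j_r}$, in increasing order, each having sufficiently many exposed agents. For $1\leq s<r$ choose $S_s\in F$ with trunk $K_{j_s}$, and discard the at most $rw$ agents in the sets $S_s\setminus K(S_s)$. For each remaining exposed agent $u$ of these blocks, choose $J_u\in F$ with $u\in J_u\setminus K(J_u)$.

The number of trunks is bounded. So in each of the $r$ blocks we can keep exactly $c'$ agents with a common trunk $K(J_u)$, where $c'>rwn^2$ and $c'\geq n$. Choose among them a uniformly random subset $U_s$ of size $n$, independently for each block.

Call a pair of distinct chosen agents $(u,u')$ *bad* if $u'\in J_u\setminus K(J_u)$. The expected number of bad pairs is at most $rc'w(n/c')^2<1$, so some choice has none. Delete all agents that were not chosen. Then $S_s$ becomes $P_s$. For $u\in U_s$, the set $J_u$ becomes $P_{g(s)}\cup\{u\}$, where $g(s)<s$ depends only on $s$.

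Thus $\mathcal C$ includes a ladder with all $U_s$ of size $n$. There are finitely many functions $g$, so one of them occurs for infinitely many $n$. By heredity it occurs for all $n$, which proves $\Sigma^p_{2r+1}$-hardness. □
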